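# A HANKEL RANK CRITERION FOR HIGHER-ORDER DIFFERENTIABILITY OF PROBABILITY FUNCTIONS WITH INFINITELY MANY SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability functions of infinite inequality systems are usually treated as nonsmooth. We give a constraint qualification under which they have classical derivatives of any prescribed order. It counts multipliers, which may differentiate with respect to the index, by the rank of their Hankel form. Suppose that the constraints are smooth and indexed by a compact subset of $\mathbb R^d$, that the density is $C^r$ with $r\ge2$, and that the sets of feasible realizations are locally uniformly bounded. If no singular multiplier has rank at most $r$, then the probability function is $C^{r-1}$. Its last derivative is log-Lipschitz, and Lipschitz if $d=1$ or $r\le3$. No convexity is needed, and $C^r$ can fail. For separable Gaussian systems on a cube, with $d\le2$ or $r\le3$, the corresponding rank condition is necessary and sufficient for $C^{r-1}$ smoothness that persists for all subsystems, all smooth right-hand sides, and all small perturbations of the coefficients.

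**Key words.** probability functions, chance constraints, probust constraints, semi-infinite programming, constraint qualifications, higher-order differentiability

**AMS subject classifications.** 90C15, 90C34

## 1. Introduction.

Three objects determine a probability function: a Banach space $X$ of decisions, a random vector $\xi\in\mathbb R^m$, and a family of maps $g_t:X\times\mathbb R^m\to\mathbb R$, $t\in T$. The function is

$$\varphi(x):=\mathbb P[g_t(x,\xi)\le0\ \ \forall t\in T],\tag{1.1}$$

and a probability constraint asks that it exceed a safety level. The set $T$ is infinite when a requirement must hold at all times, throughout a spatial domain, or for every element of an uncertainty set [11, 17, 23]. In this paper $T$ is any compact subset of $\mathbb R^d$, and $g_t(x,z)$ is smooth in $(t,x,z)$.

Nonlinear programming methods rely on continuous gradients, Lipschitz gradients, or Lipschitz Hessians, so one wants to know how many derivatives $\varphi$ has. For finite $T$, gradient formulae are given in [9, 15, 18]. Pairwise linear independence of active gradients, the rank-2 constraint qualification, yields continuous differentiability in the setting of [19]. Polyhedral systems are studied in [10], second derivatives in [21], and Lipschitz gradients in [16].

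For infinite $T$, van Ackooij and Pérez-Aros [23] obtained outer estimates of the subdifferentials of $\varphi$. Later work treats decision-dependent index sets [20], approximation [22], and parabolic state constraints [17]. These results are of first order. The closest higher-order results known to us are those of Azaïs and Wschebor on the maximum of a nondegenerate Gaussian process. On an interval, its distribution function is $C^k$ when the paths are $C^{2k}$ [2]. On manifolds they obtain the first derivative and indicate how to reach the second [3].

Differentiating a finite system repeatedly produces integrals over the faces of the feasible set, with Gram determinants of active gradients in the denominators. In an infinite system, neighboring indices have almost parallel gradients. Refining a discretization therefore creates more terms with smaller denominators. Linear independence alone does not control them (Example 2.4).

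We test the gradients against multipliers that may differentiate in $t$, and measure a multiplier $\mu$ by the rank of the Hankel form $(u,v)\mapsto\mu(uv)$. This gives a rank-$r$ constraint qualification for every $r\ge2$. The contributions are the following.

- For a $C^r$ density and locally uniformly bounded feasible sets, this qualification implies that $\varphi$ is $C^{r-1}$ with log-Lipschitz last derivative. That derivative is Lipschitz if $d=1$ or $r\le3$ (Theorem 3.6).
- Under a stronger form of the qualification, sufficiently fine discretizations obey uniform bounds and their derivatives converge at explicit rates. Here the density must have compact support, or the system must be convex in $z$ with a nonempty bounded feasible set (Corollary 3.7).
- For separable systems with suitably decaying densities, boundedness is unnecessary (Theorem 4.1). For Gaussian noise and $d\le2$ or $r\le3$, the rank condition characterizes smoothness that is stable under perturbation and passage to subsystems (Theorem 4.3).

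Compared with [23], we assume more smoothness and a finite-dimensional compact index set. We do not assume convexity, an elliptical law, or reflexivity of $X$.

Several tools come from elsewhere. Lemma 3.1 adapts Federer's tube argument [7]. Kergin interpolation [12] and orthonormalized evaluation functionals were used for colliding points in Kac–Rice formulae by Gass and Stecconi [8]; see also [1]. Our rank and weight conditions are real counterparts of higher very ampleness and jet ampleness [4], and Hankel minors are classical equations for secant varieties [6]. The new ingredient is a cancellation that moves the Gram determinants into the numerator, where the tube estimate can sum them.

Section 2 introduces the constraint qualification and the interpolation tools. Section 3 proves the differentiability theorem. Section 4 treats separable systems and necessity.

## 2. Preliminaries.

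**2.1. Notation.** Throughout, $r\ge2$ is an integer, $T\subset\mathbb R^d$ is nonempty and compact, and $Q$ is a closed cube containing $T$. The map $g:\mathbb R^d\times X\times\mathbb R^m\to\mathbb R$ is $C^\infty$ in the Fréchet sense. We set $g_t=g(t,\cdot,\cdot)$ and

$$M(x):=\{z\in\mathbb R^m: g_t(x,z)\le0\ \ \forall t\in T\}.$$

We write $\mathcal A=C^\infty(\mathbb R^d)$, and $\mathcal P_k$ for the polynomials of degree at most $k$. The symbol $\|\cdot\|_k$ denotes the $C^k$ norm on $Q$, or on a power of $Q$.

For an open ball $U\subset X$, consider the functions with bounded Fréchet derivatives up to order $r-1$ that satisfy

$$\|D^{r-1}\phi(x)-D^{r-1}\phi(x')\|\le C\varpi(\|x-x'\|).$$

This space, with its natural norm, is denoted by $C^{r-1,1}(U)$ if $\varpi(\delta)=\delta$, and by $C^{r-1,\log}(U)$ if $\varpi(\delta)=\delta(1+|\log\delta|)$. The following fact is proved in the appendix.

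**Lemma 2.1.** *Closed balls of these two spaces are closed under pointwise convergence of nets.*

**2.2. Multipliers and the constraint qualification.**

**Definition 2.2.** A *multiplier on $T$* is a functional on $\mathcal A$ of the form

$$\mu(u)=\sum_{i=1}^l\big(p_i(\partial)u\big)(\tau_i),$$

with $l\ge0$, distinct $\tau_i\in T$, and nonzero real polynomials $p_i$. Its *weight* is $\operatorname{wt}\mu=\sum_i(1+\deg p_i)$. Its *rank* $\operatorname{rk}\mu$ is the rank of the bilinear form $(u,v)\mapsto\mu(uv)$. Multipliers act componentwise on vector-valued maps.

Leibniz's rule gives

$$\operatorname{rk}\mu=\sum_i\dim\operatorname{span}\{\partial^\alpha p_i:\alpha\in\mathbb N^d\}\ \ge\ \operatorname{wt}\mu,\tag{2.1}$$

with equality if $d=1$ or all $\deg p_i\le1$. A combination of $l$ Dirac masses with nonzero coefficients has rank $l$. The Laplacian at a point has weight $3$ and rank $d+2$.

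**Definition 2.3.** Let $z\in M(\bar x)$ and $\bar g=g(\cdot,\bar x,z)$. A nonzero multiplier $\mu$ is *singular* at $(\bar x,z)$ if

(a) $\mu(\nabla_zg(\cdot,\bar x,z))=0$;

(b) $\mu(q\bar g+\tilde q)=0$ for all $q,\tilde q\in\mathcal A$ with $\tilde q|_T=0$;

(c) $\mu(\langle W,\nabla\bar g\rangle)=0$ for every compactly supported smooth vector field $W$ on $\mathbb R^d$ whose flow maps $T$ onto itself.

Let $f$ be the density of $\xi$. The *rank-$r$ constraint qualification* (CQ) holds at $\bar x$ if there is no singular multiplier of rank at most $r$ at any $z\in M(\bar x)\cap\operatorname{supp}f$. The *weight-$k$ CQ* is defined in the same way using weight. The *strong* versions of both are obtained by deleting (c).

Condition (b) is complementarity: it forces all $\tau_i$ to be active. Together, (b) and (c) concern changes of the data that leave the feasible set unchanged, as in contact equivalence [13].

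Combinations of Dirac masses at active indices always satisfy (b) and (c). The rank-$r$ CQ therefore implies that any $r$ or fewer active gradients are linearly independent. For finite $T$ the two properties are equivalent, because (b) forces $\deg p_i=0$. Likewise, (c) forces $\deg p_i=0$ at a nondegenerate maximizer of $\bar g$ in the interior of $T$. In general, derivatives cannot be left out.

*Example 2.4.* Let $T=[0,1]$, let $\xi$ be standard Gaussian in $\mathbb R^m$ with $m\ge2$, and for an integer $q\ge3$ put

$$g_t(x,z)=\sum_{i=1}^m z_it^{q(i-1)}+xt-1 .$$

Any $m$ gradients are linearly independent. Let $\Phi$ be the normal distribution function. Then $\varphi(x)=\mathbb E\,\Phi(1-h(x))$, where $h(x)=\max_t\big(\sum_{i\ge2}\xi_it^{q(i-1)}+xt\big)$ is convex and $1$-Lipschitz. By Taylor's formula,

$$2\varphi(0)-\varphi(x)-\varphi(-x)\ge\mathbb E\big[\Phi'(1-h(0))\big(h(x)+h(-x)-2h(0)\big)\big]-x^2 .$$

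The integrand is nonnegative. If $0<x\le1$ and $\xi_2,\dots,\xi_m\in[-1/m,0]$, then $h(0)=h(-x)=0$ and $h(x)\ge\max_t(xt-t^q)=c_qx^{q/(q-1)}$ with $c_q>0$. Hence $\varphi$ is not $C^{1,\alpha}$ near $0$ for any $\alpha>1/(q-1)$. The obstruction is the rank-2 multiplier $u\mapsto u'(0)$.

**2.3. Technical tools from interpolation.** For $\mathbf t=(t_1,\dots,t_j)\in(\mathbb R^d)^j$, let $\mathfrak m_{\mathbf t}\subset\mathcal A$ be the ideal generated by the functions $s\mapsto\prod_{i=1}^j(s-t_i)_{k_i}$, where $1\le k_i\le d$. By Taylor's formula and a partition of unity, it consists of the functions whose derivatives of order less than $n$ vanish at each point occurring $n$ times in $\mathbf t$. Thus a linear functional is a multiplier of weight at most $j$ exactly when it annihilates $\mathfrak m_{\mathbf t}$ for some $\mathbf t\in T^j$.

Write $u(s)=u(t_1)+\sum_k(s-t_1)_ku_k(s)$, where $u_k(s)=\int_0^1\partial_ku(t_1+\vartheta(s-t_1))\,d\vartheta$. The Kergin interpolant is given recursively by

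$$K_{(t_1)}u=u(t_1),\qquad K_{\mathbf t}u=u(t_1)+\sum_k(s-t_1)_k\,K_{(t_2,\dots,t_j)}u_k .$$

Induction shows that

$$K_{\mathbf t}u\in\mathcal P_{j-1},\qquad u-K_{\mathbf t}u\in\mathfrak m_{\mathbf t}.\tag{2.2}$$

The coefficients of $K_{\mathbf t}u$ depend smoothly on $\mathbf t$ and on any smooth parameters in $u$. For $\mathbf t\in Q^j$ they are bounded by $C\|u\|_{j-1}$. If all nodes coincide, $K_{\mathbf t}u$ is the Taylor polynomial.

Let $\|\mu\|$ be the norm of $\mu|_{\mathcal P_{r-1}}$, for some fixed norm on $\mathcal P_{r-1}^*$. If $\operatorname{wt}\mu\le r$, then $\mu=\mu\circ K_{\mathbf t}$ for some $\mathbf t\in T^r$, and so

$$|\mu(u)|\le C\|\mu\|\,\|u\|_{r-1}.\tag{2.3}$$

**Lemma 2.5.** *For $1\le j\le r$, the sets of multipliers*

$$\mathcal W_j=\{\mu:\|\mu\|=1,\ \operatorname{wt}\mu\le j\},\qquad\mathcal R_r=\{\mu:\|\mu\|=1,\ \operatorname{rk}\mu\le r\}$$

*are compact for pointwise convergence on $\mathcal A$. If $a_0\in\mathcal A^m$ and $\mu(a_0)\ne0$ on $\mathcal R_r$, then there is $c>0$ such that*

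$$|\mu(a)|\ge c\|\mu\|\qquad\text{whenever }\operatorname{rk}\mu\le r,\tag{2.4}$$

*for all $a$ with $\|a-a_0\|_{r-1}$ small enough.*

*Proof.* Consider the pairs $(\mathbf t,\nu)\in T^j\times\mathcal P_{r-1}^*$ with $\|\nu\|=1$ such that $\nu\circ K_{\mathbf t}$ extends $\nu$ and annihilates all functions $u\prod_i(s-t_i)_{k_i}$, $u\in\mathcal A$. These conditions are closed, so the pairs form a compact set. Its image under the continuous map $(\mathbf t,\nu)\mapsto\nu\circ K_{\mathbf t}$ is $\mathcal W_j$.

By (2.1), $\mathcal R_r$ is the subset of $\mathcal W_r$ on which all determinants $\det(\mu(u_iv_l))$ of size $r+1$ vanish. It is therefore compact. The last claim follows from compactness and (2.3). ∎

**Lemma 2.6.** *Let $a(s,p)\in\mathbb R^N$ and $u(s,p)\in\mathbb R$ be smooth for $s\in\mathbb R^d$ and $p$ near a point $p_0$ of a Banach space. Assume that no nonzero multiplier of weight at most $j$ annihilates $a(\cdot,p_0)$. Then there is a smooth map $v(\mathbf t,p)\in\mathbb R^N$, defined for $\mathbf t\in(\mathbb R^d)^j$ and $p$ near $p_0$, such that*

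$$\langle a(t_i,p),v(\mathbf t,p)\rangle=u(t_i,p)\qquad\forall\mathbf t\in T^j,\ i=1,\dots,j .$$

*Proof.* Fix $\mathbf t^0\in T^j$ and partition $\{1,\dots,j\}$ into the classes $I$ of equal entries of $\mathbf t^0$. Put

$$L_{\mathbf t}u=(K_{\mathbf t_I}u)_I\in\prod_I\mathcal P_{|I|-1},\qquad R(\mathbf t,p)v=L_{\mathbf t}\langle a(\cdot,p),v\rangle .$$

A nonzero linear form composed with $L_{\mathbf t^0}$ is a nonzero multiplier of weight at most $j$. Hence $R(\mathbf t^0,p_0)$ is onto, and $v=R^\top(RR^\top)^{-1}L_{\mathbf t}u(\cdot,p)$ is smooth near $(\mathbf t^0,p_0)$. By (2.2), it satisfies the required equations there. Since the equations are affine in $v$, finitely many local solutions can be glued by a partition of unity on $T^j$. ∎

**2.4. Regularized finite subsystems.** For a compactly supported $f\in C^r(\mathbb R^m)$ and any function $\beta:T\to\mathbb R\cup\{+\infty\}$, define

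$$\varphi_{f,\beta}(x)=\int f(z)\,\mathbf 1\{g_t(x,z)\le\beta(t)\ \ \forall t\in T\}\,dz .$$

Let $F\subset\{\beta<\infty\}$ be finite. Let $\theta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon,\infty)$. With $\rho=-\theta'$ and $\gamma_t=g_t-\beta(t)$, put

$$w_S=\prod_{t\in S}\rho(\gamma_t)\prod_{t\in F\setminus S}\theta(\gamma_t)\quad(S\subset F),\qquad\tilde\varphi(x)=\int f\,w_\emptyset\,dz .\tag{2.5}$$

For fixed $x$, countably many of the open sets $\{\gamma_t>0\}$ have the same union as all of them. Choosing first $F$ large and then $\varepsilon$ small shows that $\varphi_{f,\beta}$ lies in the pointwise closure of the smooth functions $\tilde\varphi$. By Lemma 2.1, it suffices to bound these uniformly.

From now on, *constants never depend on $F$, $\beta$, or $\theta$*. We write $F^{(j)}$ for the ordered $j$-tuples of distinct elements of $F$, and $w_{\mathbf t}=w_{\{t_1,\dots,t_j\}}$.

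## 3. Differentiability of the probability function in terms of nominal data.

**3.1. A summable weight on the faces.** Let $\Gamma_S$ be the Gram determinant of the vectors $\nabla_z\gamma_t$, $t\in S$, with $\Gamma_\emptyset=1$. The first estimate needs no constraint qualification.

**Lemma 3.1.** *Let $\gamma_t$, $t\in F$, be smooth functions on an open ball $B\subset\mathbb R^m$ with $|\nabla\gamma_t|\le\Lambda$ and $\|\nabla^2\gamma_t\|\le\Lambda$, where $\Lambda>0$. Let $\mathbb B$ be the unit ball. Then, for every $j\ge0$,*

$$\sum_{|S|=j}\int_B\Gamma_S\,w_S\,dz\le2^mj!\,(2\Lambda)^j\operatorname{vol}(B+\mathbb B).$$

*Proof.* The cases $j=0$ and $j>m$ are trivial. Let $\ell_t$, $t\in F$, be independent random variables with density $\rho$, and put

$$\Sigma_S=\{z\in B:\ \gamma_t(z)=\ell_t\ (t\in S),\ \ \gamma_t(z)\le\ell_t\ (t\in F\setminus S)\}.$$

The coarea formula gives

$$\int_B\Gamma_Sw_S\,dz=\mathbb E\int_{\Sigma_S}\Gamma_S^{1/2}\,d\mathcal H^{m-j}.\tag{3.1}$$

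By Sard's theorem, for almost every $\ell$ the gradients of the functions with $\gamma_t(z)=\ell_t$ are linearly independent at every $z\in B$. Fix such an $\ell$. For $z\in\Sigma_S$ and $\lambda\in(0,\infty)^S$ with $\sum\lambda_t<1/(2\Lambda)$, define

$$E(S,z,\lambda)=z+\sum_{t\in S}\lambda_t\nabla\gamma_t(z)\in B+\mathbb B .$$

This map is injective. Indeed, if $z\in\Sigma_S$, $z'\in\Sigma_{S'}$, and $t\in S$, then $\gamma_t(z')\le\gamma_t(z)$, so $\langle\nabla\gamma_t(z),z'-z\rangle\le\frac\Lambda2|z'-z|^2$. Equality of two images then gives

$$|z-z'|^2=\sum_{t\in S}\lambda_t\langle\nabla\gamma_t(z),z'-z\rangle+\sum_{t\in S'}\lambda'_t\langle\nabla\gamma_t(z'),z-z'\rangle\le\tfrac12|z-z'|^2 .$$

Thus $z=z'$, and linear independence yields $(S,\lambda)=(S',\lambda')$.

In tangent and normal coordinates, the differential of $E(S,\cdot,\cdot)$ is block triangular. The normal block has absolute determinant $\Gamma_S^{1/2}$. The tangential block is a compression of $I+\sum\lambda_t\nabla^2\gamma_t\succeq\frac12I$. By the area formula,

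$$\frac{2^{-m}}{j!\,(2\Lambda)^j}\sum_{|S|=j}\int_{\Sigma_S}\Gamma_S^{1/2}\,d\mathcal H^{m-j}\le\operatorname{vol}(B+\mathbb B).$$

Take expectations and use (3.1). ∎

**3.2. Cancellation between nearby indices.** To use Lemma 3.1 we need coefficients of size $\Gamma_S$. Call a smooth kernel $\Psi(\mathbf s,\mathbf t)$ on $(\mathbb R^d)^j\times(\mathbb R^d)^j$ *triangular* if it vanishes whenever $\mathbf t\in T^j$ and $s_i=t_l$ for some $l<i$. For a permutation $\pi$, let $\pi\mathbf t=(t_{\pi(1)},\dots,t_{\pi(j)})$.

**Lemma 3.2.** *Let $a$ satisfy* (2.4). *Let $t_1,\dots,t_j\in T$ be distinct, with $j\le r$, and let $\Gamma$ be the Gram determinant of $a(t_1),\dots,a(t_j)$. Then, for all $u_i\in\mathcal A$ and every triangular $\Psi$,*

$$|\det(u_i(t_l))|\le C\,\Gamma^{1/2}\prod_i\|u_i\|_{r-1},\tag{3.2}$$

$$\Big|\sum_\pi\Psi(\pi\mathbf t,\pi\mathbf t)\Big|\le C\,\Gamma\,\|\Psi\|_{2r^2}.\tag{3.3}$$

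*The constant depends only on $c$, $r$, and $Q$.*

*Proof.* By (2.3) and (2.4), the vectors $a(t_i)$ are linearly independent. Choose $\mu_l=\sum_iL_{li}\delta_{t_i}$ such that $\mu_1(a),\dots,\mu_j(a)$ are orthonormal. Then $|\det L|=\Gamma^{-1/2}$ and $\|\mu_l\|\le1/c$. Moreover,

$$\operatorname{Alt}:=\sum_\pi\operatorname{sgn}\pi\;\delta_{t_{\pi(1)}}\otimes\dots\otimes\delta_{t_{\pi(j)}}=\pm\Gamma^{1/2}\sum_\pi\operatorname{sgn}\pi\;\mu_{\pi(1)}\otimes\dots\otimes\mu_{\pi(j)} .$$

Applying (2.3) one variable at a time gives (3.2), and also $|(\operatorname{Alt}\otimes\operatorname{Alt})\Psi|\le C\Gamma\|\Psi\|_{2r^2}$.

Every permutation other than the identity sends some index to a smaller one. Triangularity therefore gives $\Psi(\pi\mathbf t,\pi'\mathbf t)=0$ for $\pi\ne\pi'$. Hence $(\operatorname{Alt}\otimes\operatorname{Alt})\Psi$ is exactly the sum in (3.3). ∎

**3.3. A local estimate that is uniform in the right-hand side.** In this subsection we fix $(\bar x,\bar z)$ and assume the following.

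*Assumption 3.3.* No nonzero multiplier of rank at most $r$ annihilates $\nabla_zg(\cdot,\bar x,\bar z)$.

We restrict the decision to planes and add a polynomial shift. For $p=(x_0,h_1,h_2)\in X^3$, $\eta=(\sigma,y)\in\mathbb R^2\times\mathcal P_{2r}\cong\mathbb R^n$, and $\omega=(z,\eta)$, let

$$G(s,\omega,p)=g(s,x_0+\sigma_1h_1+\sigma_2h_2,z)+y(s).$$

The weights $w_S$ are now formed with $\gamma_t=G(t,\cdot,\cdot)-\beta(t)$.

The variables $z,\eta,p$ range over balls $B,B',B''$ centered at $\bar z$, $0$, and $\bar p=(\bar x,0,0)$. We shrink these balls finitely many times, independently of $F,\beta,\theta,f$. Since $Q$ is compact, any finite list of derivatives of smooth functions of indices in $Q$ and of $(\omega,p)$ may then be assumed bounded. By Lemma 2.5, we may also assume that $a=\nabla_zG(\cdot,\omega,p)$ satisfies (2.4) with a fixed $c$.

Group the tuples in $F^{(j)}$ by their underlying sets. Lemmas 3.1 and 3.2 then give, for $j\le r$ and triangular kernels depending continuously on $z$,

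$$\int_B\Big|\sum_{\mathbf t\in F^{(j)}}\Psi(\mathbf t,\mathbf t,z)\,w_{\mathbf t}\Big|\,dz\le C\sup_{z\in B}\|\Psi(\cdot,\cdot,z)\|_{2r^2}.\tag{3.4}$$

Call smooth fields $V_j(\mathbf t,\omega,p)\in\mathbb R^{m+n}$, $0\le j\le r-1$, *tangent* if

$$\langle\nabla_\omega G(t_i,\omega,p),V_j(\mathbf t,\omega,p)\rangle=0\qquad\forall\mathbf t\in T^j,\ i\le j .$$

Given such fields and a $C^r$ function $A(\omega)$, define kernels $\Psi_{k,j}(\mathbf s,\mathbf t,\omega)$ for $0\le j\le k\le r$ by $\Psi_{0,0}=A$ and

$$\Psi_{k+1,j}=\operatorname{div}_\omega\big(\Psi_{k,j}V_j(\mathbf t)\big)-\Psi_{k,j-1}(\mathbf s',\mathbf t')\,\langle\nabla_\omega G(s_j),V_{j-1}(\mathbf t')\rangle.\tag{3.5}$$

A prime deletes the last entry, and terms containing $\Psi_{k,-1}$ or $\Psi_{k,k+1}$ are omitted. Put

$$H_k=\sum_{j\le k}\sum_{\mathbf t\in F^{(j)}}\Psi_{k,j}(\mathbf t,\mathbf t)\,w_{\mathbf t}\quad(k\le r),\qquad J_k=\sum_{j\le k}\sum_{\mathbf t\in F^{(j)}}\Psi_{k,j}(\mathbf t,\mathbf t)\,w_{\mathbf t}V_j(\mathbf t)\quad(k<r).$$

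**Lemma 3.4.** *The kernels $\Psi_{k,j}$ are triangular and independent of $F,\beta,\theta$. They are linear combinations, with smooth coefficients, of derivatives of $A$ of order at most $k$. Moreover, $H_{k+1}=\operatorname{div}_\omega J_k$ for $k<r$.*

*Proof.* We prove triangularity by induction on $k$. It is an identity in $\omega$, so the first term of (3.5) inherits it. In the second term, let $s_i=t_l$ with $l<i$. If $i<j$, the first factor vanishes. If $i=j$, the second vanishes by tangency. The other properties of the kernels are immediate from (3.5).

By tangency, the derivative along $V_j(\mathbf t)$ annihilates each factor $\rho(\gamma_{t_i})$ of $w_{\mathbf t}$. Therefore

$$\langle V_j(\mathbf t),\nabla_\omega w_{\mathbf t}\rangle=-\sum_{s\in F\setminus\{t_1,\dots,t_j\}}\langle\nabla_\omega G(s),V_j(\mathbf t)\rangle\,w_{(\mathbf t,s)} .$$

The product rule now gives $\operatorname{div}_\omega J_k=H_{k+1}$. ∎

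We can now prove the central estimate.

**Proposition 3.5.** *Under Assumption 3.3, there are open balls $U\ni\bar x$ and $B\ni\bar z$ and a constant $C$ such that*

$$\|\varphi_{f,\beta}\|_{C^{r-1,\log}(U)}\le C\|f\|_{C^r}\qquad\forall f\in C_c^r(B),\ \ \forall\beta:T\to\mathbb R\cup\{+\infty\}.$$

*If also no nonzero multiplier of weight at most $r-1$ annihilates $\nabla_zg(\cdot,\bar x,\bar z)$, the estimate holds in $C^{r-1,1}(U)$.*

*Proof.* Let $\|f\|_{C^r}\le1$. By section 2.4, it is enough to bound $\tilde\varphi$. Put $\phi(\eta)=\int fw_\emptyset\,dz$, so that $\phi(\sigma,0)=\tilde\varphi(x_0+\sigma_1h_1+\sigma_2h_2)$.

*Step 1: The Lipschitz estimate.* Under the weight hypothesis, apply Lemma 2.6 with $a=\nabla_zG$ and $u=-\partial_{\sigma_1}G$ to obtain $v_1,\dots,v_{r-1}$. Let $v_0=0$, and let $\mathbf e$ be the coordinate vector of $\sigma_1$. The fields $V_j=(v_j,\mathbf e)$ are tangent.

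Take $A=f$. The $\eta$-component of $J_k$ is $H_k\mathbf e$, so Lemma 3.4 gives

$$\partial_{\sigma_1}^k\phi=\int H_k\,dz\qquad(k\le r).$$

By (3.4), $|D^k\tilde\varphi(x_0)[h_1,\dots,h_1]|\le C$ for all $x_0$ near $\bar x$ and all small $h_1$. Polarization proves the second assertion.

*Step 2: An estimate at each frequency.* We now use only Assumption 3.3. Let $\psi(D/\lambda)$ be the operator that multiplies the Fourier transform in $\eta$ by $\psi(\cdot/\lambda)$. We claim that every $\zeta_0\in\mathbb R^n\setminus\{0\}$ has a neighborhood $O$ such that, if $B,B',B''$ are small enough,

$$\|\psi(D/\lambda)(\chi\phi)\|_\infty\le C_{\chi,\psi}\,\lambda^{-r}\qquad\forall\lambda\ge1,\ \chi\in C_c^\infty(B'),\ \psi\in C_c^\infty(O).\tag{3.6}$$

Write $\zeta^\sharp=(0,\zeta)\in\mathbb R^m\times\mathbb R^n$ and $\mathbf n(s)=\nabla_\omega G(s,(\bar z,0),\bar p)$. For a multiplier $\mu$,

$$\mu(\mathbf n)=\big(\mu(\nabla_zg(\cdot,\bar x,\bar z)),\ 0,\ \mu|_{\mathcal P_{2r}}\big).\tag{3.7}$$

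*Case 1: $\zeta_0^\sharp=\mu(\mathbf n)$ for some $\mu$ of weight at most $r-1$.* By (3.7), $\mu$ is nonzero and annihilates $\nabla_zg(\cdot,\bar x,\bar z)$. Hence $\operatorname{rk}\mu>r$. For a suitable $\mathbf t\in T^{r-1}$, (2.2) gives $\mu(uv)=\mu(K_{\mathbf t}u\cdot K_{\mathbf t}v)$. We can therefore choose $u_1,\dots,u_r,v_1,\dots,v_r\in\mathcal P_r$ with $\det(\mu(u_iv_l))\ne0$. The polynomial

$$P(\zeta)=\det\big(\langle\zeta,(0,u_iv_l)\rangle\big)_{i,l\le r}$$

is homogeneous of degree $r$ and does not vanish on some neighborhood $O$ of $\zeta_0$. Let $P_{I,L}$ be the minor with rows $I$ and columns $L$, where $|I|=|L|=j$.

The derivative in the direction $y=u$ acts on $w_\emptyset$ as $\sum_{t\in F}u(t)\,\partial/\partial\gamma_t$. These operators commute, so the Cauchy–Binet formula yields

$$P_{I,L}(\partial_\eta)\,w_\emptyset=(-1)^j\sum_{|S|=j}\det\big(u_i(t)\big)_{i\in I,t\in S}\,\det\big(v_l(t)\big)_{l\in L,t\in S}\;w_S .$$

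By (3.2), the coefficient of $w_S$ is at most $C\Gamma_S$ in absolute value. Lemma 3.1 gives $|P_{I,L}(\partial)\phi|\le C$ on $B'$ for every minor. Expanding the determinant of a sum, we find that

$$P(\partial)(\chi\phi)=\sum_{I,L}\pm\,P_{I^c,L^c}(\partial)\chi\cdot P_{I,L}(\partial)\phi$$

is uniformly bounded. Finally,

$$\psi(D/\lambda)(\chi\phi)=(i\lambda)^{-r}\,(\psi/P)(D/\lambda)\,P(\partial)(\chi\phi).$$

The convolution kernel of $(\psi/P)(D/\lambda)$ has a finite $L^1$ norm independent of $\lambda$. This proves (3.6).

*Case 2: There is no such $\mu$.* Let $\Pi_\zeta$ be the orthogonal projector onto $(\zeta^\sharp)^\perp$. If $\mu\ne0$ has weight at most $r-1$, then $\mu(\mathbf n)\ne0$ by (2.3) and (3.7). It is not a multiple of $\zeta_0^\sharp$, so $\mu(\Pi_{\zeta_0}\mathbf n)\ne0$. Apply Lemma 2.6 with parameters $(\omega,p,\zeta)$ and

$$a=\Pi_\zeta\nabla_\omega G,\qquad u=-\langle\nabla_\omega G,\zeta^\sharp\rangle/|\zeta|^2 .$$

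With $v_0=0$, we obtain tangent fields $V_j=\zeta^\sharp/|\zeta|^2+\Pi_\zeta v_j$, smooth for $\zeta$ in a small neighborhood $O$ of $\zeta_0$.

Take $A=f(z)\chi(\eta)$. Since $\langle\zeta^\sharp,V_j\rangle=1$, we have $\langle\zeta^\sharp,J_k\rangle=H_k$. Lemma 3.4 and $r$ integrations by parts give

$$\widehat{\chi\phi}(\lambda\zeta)=(i\lambda)^{-r}\int e^{-i\lambda\langle\zeta,\eta\rangle}\,\bar H(\zeta,\eta)\,d\eta,\qquad\bar H=\int H_r\,dz .$$

The $\zeta$-derivatives of $\Psi_{r,j}$ are triangular, and $w_{\mathbf t}$ does not depend on $\zeta$. By (3.4), $|\partial_\zeta^\alpha\bar H|\le C$ for $|\alpha|\le n+1$, provided that $O$ and the balls are small. Fourier inversion gives

$$\psi(D/\lambda)(\chi\phi)(\eta_0)=\frac{\lambda^n}{(2\pi)^n(i\lambda)^r}\int\!\!\int e^{i\lambda\langle\zeta,\eta_0-\eta\rangle}\psi(\zeta)\bar H(\zeta,\eta)\,d\zeta\,d\eta .$$

Integration by parts in $\zeta$ bounds the inner integral by $C(1+\lambda|\eta_0-\eta|)^{-n-1}$. Again (3.6) follows.

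*Step 3: Summation.* Take a smooth dyadic partition $1=\psi_0+\sum_{\nu\ge0}\psi_*(2^{-\nu}\cdot)$, with $\psi_0$ compactly supported and $\psi_*$ supported in a compact annulus. Cover the annulus by finitely many sets $O$. Fix balls that work for all of them, and then fix $\chi$ equal to $1$ near $0$.

By (3.6) and Bernstein's inequality, the pieces $\phi_\nu=\psi_*(2^{-\nu}D)(\chi\phi)$ satisfy $\|D^k\phi_\nu\|_\infty\le C2^{\nu(k-r)}$ for $k\le r$. The low-frequency piece has bounded derivatives because $|\phi|\le\operatorname{vol}B$. Hence $\chi\phi$ is uniformly bounded in $C^{r-1}$. Over a distance $\delta$, its derivative of order $r-1$ varies by at most

$$C\delta+C\sum_{\nu\ge0}\min\{\delta,2^{-\nu}\}\le C\delta(1+|\log\delta|).$$

Apply these bounds to $\partial_{\sigma_1}^k\phi$ at $\sigma_1=0$, $y=0$, and small $\sigma_2$. They are uniform in $p\in B''$. Polarization in $h_1$ gives the required bound for $\tilde\varphi$ on a ball around $\bar x$. ∎

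**3.4. The differentiability theorem.** To pass from Assumption 3.3 to the constraint qualification, we add random variables that do not change the feasible set.

**Theorem 3.6.** *Let $T\subset\mathbb R^d$ be compact, let $g$ be $C^\infty$, and let $\xi$ have a density $f$ of class $C^r$, $r\ge2$. Let $\bar x\in X$ be such that*

1. *the sets $M(x)\cap\operatorname{supp}f$ lie in one compact set for all $x$ near $\bar x$;*
2. *the rank-$r$ CQ holds at $\bar x$.*

*Then $\varphi\in C^{r-1,\log}(U)$ for some ball $U$ around $\bar x$. If the weight-$(r-1)$ CQ also holds, then $\varphi\in C^{r-1,1}(U)$. This additional condition is automatic if $d=1$, if $T$ is finite, or if $r\le3$.*

*Proof.* Let $Z\subset\operatorname{supp}f$ be a compact set as in hypothesis 1. By a finite partition of unity, it suffices to find, for each $\bar z\in Z$, a ball $B\ni\bar z$ such that $\varphi_{f_0,0}$ has the stated regularity near $\bar x$ for all $f_0\in C_c^r(B)$. If $\bar z\notin M(\bar x)$, this function vanishes near $\bar x$ when $B$ is small.

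Let $\bar z\in M(\bar x)$ and $\bar g=g(\cdot,\bar x,\bar z)$. Each $\mu\in\mathcal R_r$ violates one of (a)–(c) in Definition 2.3. By Lemma 2.5, there are finitely many $q_i,\tilde q_i,W_i$ as in that definition such that no $\mu\in\mathcal R_r$ annihilates all of

$$\nabla_zg(\cdot,\bar x,\bar z),\qquad q_i\bar g,\qquad\langle W_i,\nabla\bar g\rangle,\qquad\tilde q_i .\tag{3.8}$$

Let $\Theta_{\alpha'}$ be the composition of the flows of the $W_i$ at times $\alpha'_i$. For $\hat z=(z,\alpha,\alpha',\alpha'')$, define

$$\hat g(t,x,\hat z)=e^{\sum_i\alpha_iq_i(t)}\,g(\Theta_{\alpha'}(t),x,z)+\sum_i\alpha''_i\tilde q_i(t).$$

At $x=\bar x$ and $\hat z=(\bar z,0)$, the components of $\nabla_{\hat z}\hat g$ are the functions (3.8). Thus $\hat g$ satisfies Assumption 3.3. Since $\Theta_{\alpha'}(T)=T$ and $\tilde q_i|_T=0$,

$$\hat g(t,x,\hat z)\le0\ \ \forall t\in T\quad\Longleftrightarrow\quad z\in M(x).$$

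Apply Proposition 3.5 to $\hat g$ and $f_0(z)\kappa(\alpha,\alpha',\alpha'')$, where $\kappa$ is a smooth probability density supported near $0$. The resulting integral is $\varphi_{f_0,0}$, which proves the first claim.

For the second claim, repeat the argument with $\mathcal R_r\cup\mathcal W_{r-1}$. In each of the three special cases, a singular multiplier of weight at most $r-1$ would have rank equal to its weight, by (2.1). Hypothesis 2 excludes this. ∎

The uniformity in Proposition 3.5 also controls discretization. For $S\subset T$, let $\varphi_S$ be (1.1) with $T$ replaced by $S$. Call $S$ *$\delta$-dense* if every point of $T$ is within distance $\delta$ of a point of $S$.

**Corollary 3.7.** *Let $T,g,f$ be as in Theorem 3.6, and let the strong rank-$r$ CQ hold at $\bar x$. Assume either that $f$ has compact support, or that all $g_t(x,\cdot)$ are convex and $M(\bar x)$ is nonempty and bounded. Then there are a ball $U\ni\bar x$ and $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and every $\delta$-dense $S$,*

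$$\|\varphi_S\|_{C^{r-1,\log}(U)}\le C,\qquad\sup_U\|D^k\varphi_S-D^k\varphi\|\le C\delta^{1-k/r}|\log\delta|\quad(k\le r-1).$$

*If the strong weight-$(r-1)$ CQ also holds, both logarithms can be removed.*

*Proof.* Replace $g$ by $g-x'$, with an additional decision $x'\in\mathbb R$ near $0$, and write $\varphi_S(x,x')$.

In the convex case, choose $z_0\in M(\bar x)$ and a sphere enclosing $M(\bar x)$ on which $\max_Tg_t(\bar x,\cdot)\ge3c>0$. For $(x,x')$ near $(\bar x,0)$ and small $\delta$, the convex function $\sup_S(g_t(x,\cdot)-x')$ is at least $2c$ on the sphere and at most $c$ at $z_0$. It is therefore positive outside the sphere. In both cases, then, all feasible points in $\operatorname{supp}f$ lie in a fixed compact set $Z$.

Repeat the proof of Theorem 3.6. A small neighborhood of any $\bar z\notin M(\bar x)$ is infeasible for all sufficiently dense $S$. At the other points no flows are needed, so $\hat g_t$ and $g_t-x'$ have the same sign for each $t\in T$. Taking $\beta=0$ on $S$ and $\beta=+\infty$ elsewhere gives the first bound, jointly in $(x,x')$.

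Let $L$ be a Lipschitz constant of $g$ in $t$ on $Q\times U\times Z$. Then $\varphi_T(x,0)\le\varphi_S(x,0)\le\varphi_T(x,L\delta)$, so $|\varphi_S-\varphi|\le C\delta$. After shrinking $U$, the Taylor polynomial of degree $r-1$ of $\varphi_S-\varphi$ along any unit direction is $O(\delta|\log\delta|)$ on $[-\delta^{1/r},\delta^{1/r}]$. It is $O(\delta)$ in the Lipschitz case. Equivalence of norms on polynomials and polarization give the second bound. ∎

## 4. Separable systems: A necessary and sufficient condition.

We now consider $g_t(x,z)=\langle a(t),z\rangle-b(t,x)$, where $a\in\mathcal A^m$ and $b$ is $C^\infty$.

**4.1. Unbounded feasible sets.**

**Theorem 4.1.** *Assume that no nonzero multiplier on $T$ of rank at most $r$ annihilates $a$. Let the density $f$ be $C^r$ with $\sum_{k\in\mathbb Z^m}\|f\|_{C^r(k+[0,1]^m)}<\infty$. Then every $\bar x\in X$ has a ball $U$ around it on which the functions*

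$$x\mapsto\mathbb P[\langle a(t),\xi\rangle\le b(t,x)+\beta(t)\ \ \forall t\in T]$$

*are bounded in $C^{r-1,\log}(U)$, uniformly over all $\beta:T\to\mathbb R\cup\{+\infty\}$. If $d=1$ or $r\le3$, they are bounded in $C^{r-1,1}(U)$.*

*Proof.* Apply Proposition 3.5 at $(\bar x,0)$, using (2.1) for the last assertion. Choose $\chi\in C_c^\infty(B)$ and $\varepsilon>0$ with $\sum_{k\in\varepsilon\mathbb Z^m}\chi(\cdot-k)=1$. The probability equals $\sum_k\varphi_{f_k,\beta_k}$, where $f_k=\chi\,f(k+\cdot)$ and $\beta_k=\beta-\langle a,k\rangle$. The norms of the $f_k$ are summable, and Lemma 2.1 applies to the partial sums. ∎

Nondegenerate Gaussian and Student densities satisfy the summability condition. By conditioning and Lemma 2.1, $\beta$ may also be a continuous random field independent of $\xi$. This covers infinite Gaussian expansions with continuous paths whose first $m$ modes satisfy the hypothesis on $a$.

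**4.2. Necessity of the rank condition.** Let $Q=[-1,1]^d$. The next lemma is a real smoothability statement of classical type; compare [5, 14]. A proof is given in the appendix.

**Lemma 4.2.** *Let $d\le2$ or $r\le3$. Every multiplier on $Q$ of rank at most $r$ is the pointwise limit on $\mathcal A$ of a sequence of linear combinations of at most $r$ Dirac masses in $Q$.*

**Theorem 4.3.** *Let $d\le2$ or $r\le3$, let $\xi$ be a nondegenerate Gaussian vector, and let $a\in\mathcal A^m$. The following are equivalent.*

(i) *No nonzero multiplier on $Q$ of rank at most $r$ annihilates $a$.*

(ii) *For all $\tilde a\in\mathcal A^m$ with $\|\tilde a-a\|_{r-1}$ small enough, the function*

$$x\mapsto\mathbb P[\langle\tilde a(t),\xi\rangle\le b(t,x)\ \ \forall t\in T]$$

*is $C^{r-1}$ for every compact $T\subset Q$, every Banach space $X$, and every smooth $b$.*

(iii) *For all $\tilde a\in\mathcal A^m$ with $\|\tilde a-a\|_{r-1}$ small enough, the values of $\tilde a$ at any $r$ distinct points of $Q$ are linearly independent.*

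*Proof.* (i)$\Rightarrow$(ii). Condition (i) is open by Lemma 2.5, and it passes to subsets of $Q$. Apply Theorem 4.1.

(ii)$\Rightarrow$(iii). Suppose that $\tilde a(t_1),\dots,\tilde a(t_j)$ is a minimal dependent family with $j\le r$, and write $\tilde a(t_j)=\sum_{i<j}c_i\tilde a(t_i)$. Take $T=\{t_1,\dots,t_j\}$, $X=\mathbb R^j$, and a smooth $b$ with $b(t_i,x)=x_i$. The vector $(\langle\tilde a(t_i),\xi\rangle)_{i<j}$ has a positive continuous density $\varrho$, with $\varrho=1$ if $j=1$. In the sense of distributions,

$$\partial_1\cdots\partial_{j-1}\varphi(x)=\varrho(x_1,\dots,x_{j-1})\,\mathbf 1\Big\{\sum_{i<j}c_ix_i\le x_j\Big\}.\tag{4.1}$$

This has no continuous representative, so $\varphi\notin C^{j-1}$.

(iii)$\Rightarrow$(i). Suppose that $\mu\ne0$ has rank at most $r$ and $\mu(a)=0$. Choose $u\in\mathcal A$ with $\mu(u)=1$, and take $\mu_\nu\to\mu$ from Lemma 4.2. For large $\nu$, put

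$$\tilde a_\nu=a-\frac{\mu_\nu(a)}{\mu_\nu(u)}\,u .$$

Then $\tilde a_\nu\to a$, $\mu_\nu\ne0$, and $\mu_\nu(\tilde a_\nu)=0$. This contradicts (iii). ∎

*Example 4.4.* Let $d=1$, $m\ge2$, and $a(t)=(1,t,\dots,t^{m-1})$, with Gaussian noise. Hermite interpolation gives (i) for $r=m$. Every probability function in Theorem 4.1 is therefore locally $C^{m-1,1}$, whatever the index set. By (4.1), any $m+1$ indices give an example that is not $C^m$. Multiplying the density by a cutoff equal to $1$ near $0$ and renormalizing preserves the jump. Thus $C^r$ cannot be concluded in Theorem 3.6 or Theorem 4.1.

On intervals and squares, the rank condition typically holds once $m$ is proportional to $r$.

**Corollary 4.5.** *If $d\le2$ and $m\ge r(d+1)$, then the maps $a$ satisfying* (i) *form an open and dense subset of $\mathcal A^m$ for $\|\cdot\|_{r-1}$.*

*Proof.* Openness follows from Lemma 2.5. Fix $N\ge r-1$, and let $\Sigma\subset\mathcal P_N^*$ be the closure of the combinations of $r$ Dirac masses in $Q$. This is a semialgebraic cone of dimension at most $r(d+1)$, so its intersection with the Euclidean unit sphere has dimension less than $m$. Each $\nu$ in that intersection imposes $m$ independent equations $\nu(a)=0$ on $a\in\mathcal P_N^m$. The maps annihilated by some such $\nu$ therefore form a semialgebraic set of positive codimension. By Lemma 4.2 and (2.3), all other maps in $\mathcal P_N^m$ satisfy (i). Density of polynomials finishes the proof. ∎

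For $d=2$, excluding all multipliers of weight at most $r-1$ would require $m\ge r(r-1)/2$. The Hankel minors in Proposition 3.5 are what allow $m=3r$.

## Concluding remarks.

For the smooth systems considered here, the Hankel rank of a multiplier takes over the role that the number of dependent constraints plays in a finite system. Two questions remain open. We do not know whether the logarithm in Theorem 3.6 is needed when $d\ge2$ and $r\ge4$. We also have not proved necessity in Theorem 4.3 when $d\ge3$ and $r\ge4$, although (i)$\Rightarrow$(ii)$\Rightarrow$(iii) holds there with the same proofs.

## Appendix A. Some proofs.

*Proof of Lemma 2.1.* Let a bounded net $\phi_i$ converge pointwise to $\phi$. By Tychonoff's theorem, along a subnet all numbers $D^k\phi_i(x)[h_1,\dots,h_k]$, $k\le r-1$, converge. The limits define multilinear forms $A_k(x)$ with $A_0=\phi$, and they inherit the bounds defining the norm. For $k\le r-2$, the Taylor estimate

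$$\|A_k(x+h)-A_k(x)-A_{k+1}(x)[h]\|\le C\|h\|\,\varpi(\|h\|)$$

is inherited as well. Hence $A_k=D^k\phi$. ∎

*Proof of Lemma 4.2.* We first prove a real form of the Motzkin–Taussky theorem: *every commuting pair $(A,B)$ of real $N\times N$ matrices with real spectra is a limit of pairs that are simultaneously diagonalizable over $\mathbb R$.*

Use induction on $N$. If one matrix has two distinct eigenvalues, split the space into its generalized eigenspaces. Otherwise, subtract scalars so that both matrices are nilpotent, and let $A^k=0\ne A^{k-1}$. If $k=N$, then $B$ is a polynomial in $A$. It suffices to perturb $A$ so that it has distinct real eigenvalues and to keep that polynomial.

If $k<N$, choose $v$ with $0\ne A^{k-1}v\in\ker B$. The cyclic subspace $L=\operatorname{span}\{A^iv\}$ has maximal dimension $k$, so it has an $A$-invariant complement. The associated projector $H$ onto $L$ commutes with $A$. For $i\ge1$, the operator $HB^i|_L$ commutes with $A|_L$ and is thus a polynomial in it. Its constant term is zero, since $A^{k-1}HB^iv=0$. Every word in $H$ and $B$ that contains $B$ therefore has trace zero, and

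$$\operatorname{tr}(B+\varepsilon H)^l=k\varepsilon^l\qquad(l\ge1).$$

Hence $B+\varepsilon H$ has spectrum $\{0,\varepsilon\}$. The splitting case applies to $(A,B+\varepsilon H)$, which completes the induction.

By (2.1), it suffices to prove the lemma for a multiplier $\mu$ supported at one point $\tau$. Let $N$ be its rank. The kernel $I$ of its Hankel form is an ideal, and $\mathcal A/I$ is a local algebra of dimension $N$ on which $\mu$ is defined. This algebra is generated by at most two nilpotent elements. If $d\le2$, take the coordinates of $s-\tau$. If $N\le3$, take a basis of the maximal ideal.

The operators $Z_1,\dots,Z_d$ of multiplication by the coordinates are thus polynomials in two commuting nilpotent operators. By the first part, they are limits of simultaneously real diagonalizable tuples $Z^{(\nu)}$. The joint eigenvalues $\mathbf t_\nu=(t_{\nu,1},\dots,t_{\nu,N})$ tend to $(\tau,\dots,\tau)$. Multiplying $Z^{(\nu)}$ by scalars tending to $1$, we may assume that they lie in $Q$.

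For polynomials $q$, put $\mu_\nu(q)=\mu(q(Z^{(\nu)})1)$. This is a combination of Dirac masses at the $t_{\nu,i}$, and $\mu_\nu\to\mu$ on polynomials. Finally, for $u\in\mathcal A$, (2.2) and $\operatorname{wt}\mu\le N$ give

$$\mu_\nu(u)=\mu_\nu(K_{\mathbf t_\nu}u)\longrightarrow\mu(K_{(\tau,\dots,\tau)}u)=\mu(u).\qquad∎$$
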